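\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}

\title{\LARGE \bf Near-Optimal Decoupling: A Short Proof by Bellman Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decoupling principle of Parunandi and Chakravorty states that an optimal open-loop plan, together with a linear feedback computed from it, solves a stochastic control problem to third order in the noise level $\epsilon$. We give a short, self-contained proof. As in their work, the system is control-affine with additive Gaussian noise, the control cost is quadratic, the time step $dT$ is small, and the data and the deterministic cost-to-go are smooth with bounded higher derivatives. The proof compares an arbitrary policy directly with the linear law, using a telescoping identity, a one-step estimate and a completion of the square. It needs no small-noise expansion and no information about the optimal stochastic policy. For a fixed number of steps and a start on the nominal trajectory, it bounds the optimality gap by $O(\epsilon^4dT^2)$, which implies the original $O(\epsilon^3dT)$.
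\end{abstract}

\section{INTRODUCTION}

Optimal feedback for a noisy nonlinear system is rarely computable. Trajectory-optimized Perturbation Feedback Control (T-PFC) \cite{tpfc} solves the noise-free problem once and then corrects deviations with a linear gain. Its justification is a decoupling principle: the plan can be designed without the gain, and the resulting controller is within $O(\epsilon^3dT)$ of the stochastic optimum.

The difficult part is to rule out a much better policy. The proofs known to us do so by expanding the optimal stochastic cost in powers of $\epsilon$, which requires regularity of the stochastic problem. We use an elementary trade-off instead. A policy that departs from the deterministic optimal control by an amount $e$ pays a cost of order $e^2$. In return, it changes the cost of noise of variance $\sigma^2$ by only $O(\sigma^2e)$. Its net gain is therefore $O(\sigma^4)$.

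In the smooth, small-step setting of \cite{tpfc}, this paper (a) turns that trade-off into a complete proof, (b) obtains the decoupled gain equations by differentiating one identity, and (c) gives conditions under which the same argument covers large time steps or a growing number of steps.

\section{RELATED WORK}

Linear feedback about an optimal trajectory is classical \cite[Ch.~6]{bh}, and the gain equations below are those of second-order differential dynamic programming at such a trajectory \cite{ddp}. Decoupling results for stochastic systems appear in \cite{tlqr,d2c}. The proof in \cite{tpfc} first compares the linear law with the full deterministic feedback law. It then invokes Fleming's small-noise expansion for controlled diffusions \cite{fleming}, and carries it over to discrete time without a separate argument.

The fourth-order rate in $\epsilon$ is not new. For the full deterministic law it is due to Fleming, and it is stated for the linear law in \cite{shell,wang}. The derivations in \cite{shell,wang,mohamed} insert a series in $\epsilon^2$ into the Dynamic Programming (DP) equation and match coefficients. They take the optimal stochastic policy to be regular enough for such a series to exist, and they discard terms of higher order in the time step.

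The closest rigorous discrete-time result that we know is by Messerer, Baumg\"artner, Lucia and Diehl \cite{messerer}. In six lemmas, they propagate three derivatives in the noise level through the DP recursion. Their dynamics and costs are more general than ours. However, they assume compactly supported noise and a unique nondegenerate minimizer at every step of the \emph{stochastic} recursion. They also treat the full deterministic law, so that the linear law needs a further argument.

Our tools are standard. The telescoping identity is a form of the performance difference lemma \cite{kl}. Two closed loops are already driven by the same noise in \cite{tpfc}. The fact that a first-order error in a controller has a second-order cost also underlies \cite{mania,messerer}. The contribution here is to apply these tools to an \emph{arbitrary} competing policy, whose distance from the linear closed loop is controlled by its own deterministic Bellman residuals. No result from the works above is used in the proofs.

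\section{PROBLEM FORMULATION AND PRELIMINARIES}

This section recalls the setting of \cite{tpfc} and makes its assumptions precise.

\subsection{System description}
The state $x_t\in\mathbb{R}^{n_x}$ and the control $u_t\in\mathbb{R}^{n_u}$ satisfy
\begin{gather*}
x_{t+1}=F(x_t,u_t)+\sigma\omega_t,\\
F(x,u)=f(x)+g(x)u,\qquad \sigma=\epsilon\sqrt{dT},
\end{gather*}
where the $\omega_t$ are independent $\mathcal{N}(0,I)$ vectors. This is the Euler scheme for $dx=(\bar f(x)+\bar g(x)u)\,dt+\epsilon\,dw$, with $f(x)=x+\bar f(x)dT$ and $g(x)=\bar g(x)dT$. (The factor $dT$ in $g$ is omitted in \cite{tpfc} and present in \cite{wang,mohamed}. Proposition 2(a) treats a general $g$.)

\subsection{Stochastic optimal control problem}
Fix a horizon $N$, a terminal cost $C_N$, and a step cost $C_t(x,u)=l(x)+\frac12u^\intercal Ru$ with $R\succ0$. A policy $\pi$ is a sequence of Borel maps from states to controls. Its cost-to-go is given by $J^\pi_N=C_N$ and, with $u=\pi_t(x)$,
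\begin{equation}\label{eval}
J^\pi_t(x)=C_t(x,u)+\E J^\pi_{t+1}(F(x,u)+\sigma\omega_t).
\end{equation}
By Fubini's theorem, this is the expected total cost whenever the latter is defined. The stochastic optimum is $J^\epsilon_t=\inf_\pi J^\pi_t$, and it need not be attained.

\subsection{Definitions}
Let $\bar J_t$ be the optimal cost-to-go for $\epsilon=0$. Define the \emph{Bellman residual}
\[
a_t(x,u)=C_t(x,u)+\bar J_{t+1}(F(x,u))-\bar J_t(x).
\]
The deterministic DP equation says that $\inf_ua_t(x,u)=0$ for every $x$. A policy is a \emph{deterministic optimal law} if $a_t(x,\pi_t(x))\equiv0$. Fix an optimal trajectory $(\bar x_t,\bar u_t)$ of the deterministic problem, called the nominal. Then $a_t(\bar x_t,\bar u_t)=0$.

Along the nominal, let $A_t,B_t$ be the Jacobians of $F$ in $x$ and $u$. Let $L_t,L_{tt}$ be the row gradient and Hessian of $l$, and $G_t,P_t$ those of $\bar J_t$. In particular, $G_N,P_N$ are derivatives of $C_N$. The $xx$ and $xu$ blocks of the Hessian of the scalar function $G_{t+1}F$ at $(\bar x_t,\bar u_t)$ are written $G_{t+1}\otimes\tilde R_{t,xx}$ and $G_{t+1}\otimes\tilde R_{t,xu}$. Let $\Bc_t$ be the open ball of radius $r=1$ about $\bar x_t$. We assume the following.

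\smallskip\noindent
{\bf (A1) Smoothness.} The functions $f,g,l,\bar J_0,\dots,\bar J_N$ are $C^3$, with bounded second and third derivatives.

\smallskip\noindent
{\bf (A2) Small time step.} For $t<N$, $x\in\Bc_t$ and all $y$,
\[
-\tfrac12R\preceq g(x)^\intercal\nabla^2\bar J_{t+1}(y)\,g(x)\preceq\tfrac12R.
\]

These express the standing assumptions of \cite{tpfc}, namely uniformly bounded derivatives and a step so small that $O(dT^2)$ terms are negligible. Indeed, the matrix in (A2) is $O(dT^2)$ because $g=\bar g\,dT$. No term is actually neglected below.

Let $M$ bound the derivatives in (A1), the values and first derivatives of those functions at the origin, the nominal, $|R|$ and $|R^{-1}|$. The letter $c$ denotes positive constants that may change from line to line. They depend only on $M$, $N$ and the dimensions, and not otherwise on $dT$, $\epsilon$ or the policy.

\section{THE NEAR-OPTIMAL DECOUPLING PRINCIPLE}

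This section states and proves the principle, in three parts:
\begin{itemize}
\item \textit{Decoupling:} the residual grows quadratically about the deterministic optimal control, whose linear part is given by the T-PFC equations.
\item \textit{Step A:} the linear law has a fourth-order residual.
\item \textit{Step B:} what any other policy saves on the noise is at most half of its own residual, plus a fourth-order term.
\end{itemize}

\smallskip\noindent
{\bf Proposition 1: Decoupling.} \emph{Assume (A1) and (A2). For each $t<N$ there is a $C^2$ map $\mu_t$ on $\Bc_t$, with first and second derivatives bounded by $c$, such that
\begin{equation}\label{quad}
c^{-1}|u-\mu_t(x)|^2\le a_t(x,u)\le c|u-\mu_t(x)|^2
\end{equation}
for $x\in\Bc_t$ and all $u$. Moreover, $\mu_t(\bar x_t)=\bar u_t$, $D\mu_t(\bar x_t)=K_t$, and
\begin{align}
G_t&=L_t+G_{t+1}A_t,\qquad R\bar u_t+B_t^\intercal G_{t+1}^\intercal=0,\label{OL}\\
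P_t&=L_{tt}+A_t^\intercal P_{t+1}A_t-K_t^\intercal S_tK_t\nonumber\\
&\qquad+G_{t+1}\otimes\tilde R_{t,xx},\label{FB}
\end{align}
where $S_t=R+B_t^\intercal P_{t+1}B_t\succ0$ and}
\[
K_t=-S_t^{-1}\big(B_t^\intercal P_{t+1}A_t+(G_{t+1}\otimes\tilde R_{t,xu})^\intercal\big).
\]

The short proof is in the appendix. The open-loop equations \eqref{OL} contain neither $P_t$ nor $K_t$, so the plan is found first and the gains afterwards. The T-PFC law is
\[
u^l_t(x)=\bar u_t+K_t(x-\bar x_t),
\]
and $J^l_t$ denotes its cost-to-go in the stochastic system.

\smallskip\noindent
{\bf Theorem 1: Near-optimality.} \emph{Assume (A1) and (A2). Let $k<N$, and let $\rho=\max\{\sigma,|x-\bar x_k|\}\le1$. Then
\[
0\le J^l_k(x)-J^\epsilon_k(x)\le c\rho^4.
\]
Also, $|J^\pi_k(x)-J^l_k(x)|\le c\rho^4$ for every deterministic optimal law $\pi$.}

\smallskip
In \cite{tpfc}, the state is within $O(\sigma)$ of the nominal, so that $\rho^4=O(\epsilon^4dT^2)$. For $\epsilon,dT\le1$, the theorem therefore contains the three estimates made there: $O(\epsilon^3dT^{3/2})$ between the linear and deterministic laws, $O(\epsilon^4dT)$ between the deterministic law and the optimum, and $O(\epsilon^3dT)$ between the linear law and the optimum.

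\smallskip\noindent
{\bf Proof.} The cost of one noise increment is
\[
h_t(y)=\E\bar J_{t+1}(y+\sigma\omega_t)-\bar J_{t+1}(y).
\]
Expand $\bar J_{t+1}$ and $\nabla\bar J_{t+1}$ to first order about $y$. The linear terms have mean zero, and the remainders are at most $c\sigma^2|\omega_t|^2$ by (A1). Hence $|h_t|,|\nabla h_t|\le c\sigma^2$, and so
\begin{equation}\label{lip}
|h_t(y)-h_t(y')|\le c\sigma^2\min\{1,|y-y'|\}.
\end{equation}

For any policy $\pi$, put $V_t=J^\pi_t-\bar J_t$. Then $V_N=0$, and \eqref{eval} becomes
\[
V_t(x)=a_t(x,u)+h_t(y)+\E V_{t+1}(y+\sigma\omega_t),
\]
where $u=\pi_t(x)$ and $y=F(x,u)$. By backward induction each $V_t$ is bounded below, so all these expectations exist in $(-\infty,\infty]$. Iterating along the closed loop $(x_t,u_t)$ started at $x_k=x$ gives
\begin{equation}\label{tel}
J^\pi_k(x)=\bar J_k(x)+\Ac^\pi+\E\sum_th_t(F(x_t,u_t)).
\end{equation}
Here $\Ac^\pi=\E\sum_t\alpha_t$ with $\alpha_t=a_t(x_t,u_t)\ge0$, and sums run over $k\le t<N$.

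\smallskip\noindent
{\bf Step A.} Write $\delta z=z-\bar x_t$. Since $u^l_t$ is the linearization of $\mu_t$,
\begin{equation}\label{lin}
|u^l_t(z)-\mu_t(z)|\le c|\delta z|^2\qquad(z\in\Bc_t).
\end{equation}
For every $z$, we have
\begin{align}
|F(z,u^l_t(z))-\bar x_{t+1}|&\le c(|\delta z|+|\delta z|^3),\label{gF}\\
a_t(z,u^l_t(z))&\le c(|\delta z|^4+|\delta z|^6).\label{ga}
\end{align}
Inside $\Bc_t$, the first bound is the mean value inequality, and the second follows from \eqref{quad} and \eqref{lin}. Outside $\Bc_t$, both hold because the functions in (A1) grow at most quadratically.

Let $(z_t,v_t)$ be the states and controls under $u^l$, started at $z_k=x$. By \eqref{gF}, the $L^p$ norms satisfy
\[
\|\delta z_{t+1}\|_p\le c\big(\|\delta z_t\|_p+\|\delta z_t\|_{3p}^3\big)+\sigma\|\omega_t\|_p.
\]
Since $\rho\le1$, induction on $t$ gives $\|\delta z_t\|_p\le c_p\rho$ for all $1\le p<\infty$. Together with \eqref{ga}, this yields
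\begin{equation}\label{stepA}
\E|\delta z_t|^2\le c\rho^2,\qquad 0\le\Ac^l\le c\rho^4.
\end{equation}

\noindent
{\bf Step B.} Drive the two closed loops with the same noise, and set $d_t=\min\{1,|x_t-z_t|\}$. The noise cancels in the difference:
\begin{align}
x_{t+1}-z_{t+1}&=F(x_t,u_t)-F(z_t,v_t)\label{diff}\\
&=g(x_t)(u_t-v_t)+F(x_t,v_t)-F(z_t,v_t).\nonumber
\end{align}
We claim that, on every sample path,
\begin{equation}\label{one}
d_{t+1}\le c\big(d_t+\sqrt{\alpha_t}+|\delta z_t|^2\big).
\end{equation}
If $d_t\ge r/2$ or $|\delta z_t|\ge r/2$, this holds because $d_{t+1}\le1$. Otherwise $x_t,z_t\in\Bc_t$ and $d_t=|x_t-z_t|$. Then \eqref{quad} and \eqref{lin} give
\begin{align*}
|u_t-v_t|&\le|u_t-\mu_t(x_t)|+|\mu_t(x_t)-\mu_t(z_t)|\\
&\qquad+|\mu_t(z_t)-v_t|\\
&\le c\big(\sqrt{\alpha_t}+d_t+|\delta z_t|^2\big).
\end{align*}
In this case $g(x_t)$ and $v_t$ are bounded, and $F(\cdot,v_t)$ is $c$-Lipschitz on $\Bc_t$. So \eqref{diff} proves the claim.

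Now subtract the identities \eqref{tel} for the two policies:
\begin{equation}\label{sub}
J^\pi_k(x)-J^l_k(x)=\Ac^\pi-\Ac^l+\E\Delta,
\end{equation}
where $\Delta=\sum_t[h_t(F(x_t,u_t))-h_t(F(z_t,v_t))]$. Apply \eqref{lip} and \eqref{diff}, iterate \eqref{one} from $d_k=0$, and complete the square:
\begin{align*}
|\Delta|\le c\sigma^2\sum_td_{t+1}
&\le c\sigma^2\sum_t\big(\sqrt{\alpha_t}+|\delta z_t|^2\big)\\
&\le\sum_t\big(\tfrac12\alpha_t+c\sigma^4+c\sigma^2|\delta z_t|^2\big).
\end{align*}
By \eqref{stepA} and \eqref{sub}, every policy therefore satisfies
\begin{equation}\label{main}
\tfrac12\Ac^\pi-c\rho^4\le J^\pi_k(x)-J^l_k(x)\le\tfrac32\Ac^\pi+c\rho^4.
\end{equation}
Since $\Ac^\pi\ge0$ and $u^l$ is itself a policy, taking the infimum over $\pi$ proves the first assertion. The second is the case $\Ac^\pi=0$. \hfill$\square$

\section{EXTENSIONS, EXAMPLES AND DISCUSSION}

This section examines the roles of the time step and the horizon. It is not needed for Theorem 1.

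\subsection{Large steps and long horizons}

\noindent
{\bf Proposition 2.} \emph{Assume (A1).}

\emph{(a) Let $f,g$ be general, not necessarily of Euler form. Suppose that $l$ and $C_N$ are bounded below and that, for each $t$, $S_t$ is invertible and $\bar u_t$ is the only zero of $a_t(\bar x_t,\cdot)$. Then Proposition 1 and Theorem 1 hold without (A2). The radius $r\le1$ and the constants depend on the problem, but not on $\epsilon$.}

\emph{(b) In the Euler scheme, let $N\,dT\le T$ and $R=\lambda\bar R$, where $T$ and $\bar R\succ0$ are fixed and $dT\le\lambda\le1$. Suppose that $\bar g$ and the derivatives of orders one to three of $\bar f,\bar g,\bar J_t$ are bounded, uniformly in $t,N,dT,\lambda$. Then, for $\epsilon\le1$ and small $dT$,
\[
J^l_k(\bar x_k)-J^\epsilon_k(\bar x_k)\le c\,\epsilon^4\,dT/\lambda,
\]
with $c$ independent of $k,N,dT,\lambda$ and $\epsilon$.}

\smallskip
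The proof is in the appendix. For a fixed weight $R$, part (b) gives $O(\epsilon^4dT)$ uniformly in $N\le T/dT$. For a control cost scaled by $dT$, it gives $O(\epsilon^4)$.

\subsection{An exactly solvable system}
Take the state $(p,q)\in\mathbb{R}^2$, started at the origin, and a scalar control. Let $\bar f=0$ and $\bar g=(0,\gamma(p))^\intercal$ with $\gamma(p)=1-\cos p$. Let $l=0$, $C_N=q$ and $R=\lambda$. The cost of a policy is
\[
\sum_{t<N}\E\big[\tfrac\lambda2u_t^2+dT\,\gamma(p_t)u_t\big],
\]
and $p_t\sim\mathcal{N}(0,t\sigma^2)$ is unaffected by the control. Hence $u_t=-dT\gamma(p_t)/\lambda$ is optimal for every $\epsilon$, and $\bar J_t=q-(N-t)dT^2\gamma(p)^2/(2\lambda)$. Both (A1) and (A2) hold, as do the bounds in Proposition 2(b). Here $\bar u_t=0$ and $K_t=0$, so
\[
J^l_0(0)-J^\epsilon_0(0)=\frac{dT^2}{2\lambda}\sum_{t<N}\E\gamma(p_t)^2.
\]
As $\epsilon\to0$, we have $\E\gamma(p_t)^2=\frac34t^2\sigma^4+O(\sigma^6)$. Thus the exponent of $\epsilon$ is sharp once $N\ge2$.

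If instead $\epsilon>0$ and $N\,dT=T$ are fixed and $dT\to0$, the gap is asymptotic to $\frac{dT}{2\lambda}\int_0^T\E\gamma(\epsilon w_s)^2ds$, where $w$ is a scalar Brownian motion. So the factor $dT/\lambda$ is also sharp. In particular, for $\lambda=dT$, no bound that vanishes with $dT$ can hold uniformly in $N$.

\subsection{A system with two optimal plans}
Uniqueness cannot be dropped from Proposition 2(a). Take a scalar system with $N=1$, $f=l=0$, $g=R=1$ and $C_1(y)=W(y)-y^2/2$. Let $W\ge0$ be smooth and equal to $y^2$ for large $|y|$, with exactly two zeros $y_1,y_2$, where $W''(y_1)>W''(y_2)>0$. Then $\bar J_0\equiv0$, both controls $y_i$ are optimal without noise, and $S_0=W''(y_i)>0$. With noise, $y_i$ costs $\frac12\sigma^2(W''(y_i)-1)+O(\sigma^3)$. The plan $y_1$ therefore loses at least a constant times $\sigma^2$ for small $\sigma$.

\subsection{Discussion}
\noindent
{\bf Comparison:} The arguments in \cite{tpfc,shell,wang,mohamed,messerer} identify low-order terms of the optimal stochastic cost and match them with those of a deterministic design. Here no such term is computed. Only deterministic data and their Gaussian averages are differentiated, and the competing policy is merely measurable. The single inequality \eqref{main} replaces both the truncation estimate of \cite{tpfc} and its appeal to Fleming's theorem.

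\noindent
{\bf Limitations:} As in \cite{tpfc}, smoothness of $\bar J_t$ is an assumption, and it can fail in nonconvex problems. The nominal must be globally optimal, and hard constraints are not treated. The constant in Theorem 1 may grow quickly with $N$.

\section{CONCLUSION}
For smooth control-affine problems with a small time step and a fixed horizon, near-optimal decoupling follows from two facts. The deterministic Bellman residual grows quadratically in the control, and the cost of a noise increment is $O(\sigma^2)$-Lipschitz in the state. Balancing the two shows that, from the nominal, no policy improves on T-PFC by more than $O(\epsilon^4dT^2)$.

\section*{APPENDIX}

\noindent
{\bf Proof of Proposition 1:}
For $x\in\Bc_t$ and all $u$, (A2) gives $\frac12R\preceq\nabla^2_{uu}a_t\preceq\frac32R$. So $a_t(x,\cdot)$ has a unique minimizer $\mu_t(x)$, where its value is zero. Taylor's theorem gives \eqref{quad}. Putting $u=\bar u_t$ in \eqref{quad} shows that $\mu_t(\bar x_t)=\bar u_t$ and $|\mu_t|\le c$. The derivatives of $a_t$ up to order three are then bounded on the graph of $\mu_t$. The implicit function theorem, applied to $\nabla_ua_t=0$, shows that $\mu_t$ is $C^2$ with derivatives bounded by $c$.

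Since $a_t\ge0$, each of its zeros is a minimum in \emph{both} variables. Thus
\[
\nabla a_t(x,\mu_t(x))=0\qquad(x\in\Bc_t).
\]
At $x=\bar x_t$, the two components of this identity are \eqref{OL}. Differentiating it there gives
\[
a_{ux}+a_{uu}D\mu_t=0,\qquad a_{xx}+a_{ux}^\intercal D\mu_t=0.
\]
By the chain rule, the Hessian blocks of $a_t$ are $a_{uu}=S_t$, $a_{ux}=-S_tK_t$ and
\[
a_{xx}=L_{tt}+A_t^\intercal P_{t+1}A_t+G_{t+1}\otimes\tilde R_{t,xx}-P_t.
\]
The first equation gives $D\mu_t(\bar x_t)=K_t$, and the second is then \eqref{FB}. \hfill$\square$

\medskip\noindent
{\bf Proof of Proposition 2(a):}
Write $\delta x=x-\bar x_t$ and $\delta u=u-\bar u_t$. The matrix $S_t$ is an invertible Hessian at a minimum, so $S_t\succ0$. Choose $s\in(0,1]$ with $\nabla^2_{uu}a_t\succeq S_t/2$ for $|\delta x|,|\delta u|\le s$. Since $\bar J_{t+1}$ is bounded below, $a_t\ge\frac12u^\intercal Ru-c$ for $|\delta x|\le1$. Also, $a_t(\bar x_t,u)>0$ for $u\ne\bar u_t$. By compactness, there is $r\in(0,s]$ such that
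\[
a_t(x,u)\ge c^{-1}|\delta u|^2\qquad(|\delta x|<r,\ |\delta u|\ge s).
\]
For $|\delta x|<r$, the infimum of $a_t(x,\cdot)$, which is zero, is therefore attained at a single point $\mu_t(x)$, and $|\mu_t(x)-\bar u_t|<s$. The lower bound in \eqref{quad} follows from strong convexity if $|\delta u|\le s$, and from $|u-\mu_t(x)|\le2|\delta u|$ otherwise. The upper bound holds because $\nabla^2_{uu}a_t$ is bounded on $\Bc_t\times\mathbb{R}^{n_u}$. The rest of both proofs is unchanged. \hfill$\square$

\medskip\noindent
{\bf Proof of Proposition 2(b):}
We repeat Steps A and B with constants independent of $N$. Let $\kappa=dT/\lambda\le1$. Then
\[
\lambda^{-1}\nabla_ua_t=\bar Ru+\kappa\,\bar g(x)^\intercal\nabla\bar J_{t+1}(F(x,u)),
\]
and the $u$-derivative of this expression is $\bar R+O(dT)$ everywhere. Hence $\mu_t$ is defined on all of $\mathbb{R}^{n_x}$, and \eqref{quad} holds there with $a_t/\lambda$ in place of $a_t$. The same formula and implicit differentiation bound $\mu_t$ and its first two derivatives by $c\kappa$. It follows that $b_t=\bar f+\bar g\mu_t$ is $c$-Lipschitz, and that $|u^l_t(z)-\mu_t(z)|\le c\kappa\min\{|\delta z|,|\delta z|^2\}$.

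Since $F(x,u)=x+dT[b_t(x)+\bar g(x)(u-\mu_t(x))]$, we obtain
\begin{align*}
|\delta z_t|&\le\sigma\Big|\sum_{s=k}^{t-1}\omega_s\Big|+c\,dT\sum_{s=k}^{t-1}|\delta z_s|,\\
|x_{t+1}-z_{t+1}|&\le(1+c\,dT)|x_t-z_t|\\
&\qquad+c\,dT\big(\sqrt{\alpha_t/\lambda}+\kappa|\delta z_t|^2\big).
\end{align*}
Take $L^4$ norms in the first inequality. The discrete Gronwall lemma gives $\|\delta z_t\|_4\le c\epsilon$, so $\Ac^l\le cN\lambda\kappa^2\epsilon^4\le c\kappa\epsilon^4$. Iterate the second inequality, and use \eqref{lip} with $N\sigma^2\le T\epsilon^2$:
\begin{align*}
|\Delta|&\le c\,\epsilon^2dT\sum_t\big(\sqrt{\alpha_t/\lambda}+\kappa|\delta z_t|^2\big)\\
&\le\sum_t\Big(\tfrac12\alpha_t+c\kappa\,dT\big(\epsilon^4+\epsilon^2|\delta z_t|^2\big)\Big).
\end{align*}
Thus $\E|\Delta|\le\frac12\Ac^\pi+c\kappa\epsilon^4$, and \eqref{sub} completes the proof. \hfill$\square$

\begin{thebibliography}{99}

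\bibitem{tpfc} K. S. Parunandi and S. Chakravorty, ``T-PFC: A trajectory-optimized perturbation feedback control approach,'' arXiv:1902.01389, 2019.

\bibitem{bh} A. E. Bryson and Y.-C. Ho, \emph{Applied Optimal Control}. Hemisphere, 1975.

\bibitem{ddp} D. H. Jacobson and D. Q. Mayne, \emph{Differential Dynamic Programming}. Elsevier, 1970.

\bibitem{tlqr} M. Rafieisakhaei, S. Chakravorty and P. R. Kumar, ``A near-optimal separation principle for nonlinear stochastic systems arising in robotic path planning and control,'' arXiv:1705.08566, 2017.

\bibitem{d2c} D. Yu, M. Rafieisakhaei and S. Chakravorty, ``A decoupled data based approach to stochastic optimal control problems,'' arXiv:1807.01164, 2018.

\bibitem{fleming} W. H. Fleming, ``Stochastic control for small noise intensities,'' \emph{SIAM J. Control}, vol. 9, pp. 473--517, 1971.

\bibitem{shell} M. N. Gul Mohamed, S. Chakravorty and D. A. Shell, ``Experiments with tractable feedback in robotic planning under uncertainty: Insights over a wide range of noise regimes (extended report),'' arXiv:2002.10505, 2020.

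\bibitem{wang} R. Wang, K. S. Parunandi, A. Sharma, R. Goyal and S. Chakravorty, ``On the search for feedback in reinforcement learning,'' arXiv:2002.09478, 2020.

\bibitem{mohamed} M. N. Gul Mohamed, S. Chakravorty, R. Goyal and R. Wang, ``On the feedback law in stochastic optimal nonlinear control,'' arXiv:2004.01041, 2020.

\bibitem{messerer} F. Messerer, K. Baumg\"artner, S. Lucia and M. Diehl, ``Fourth-order suboptimality of nominal model predictive control in the presence of uncertainty,'' \emph{IEEE Control Systems Letters}, 2024. arXiv:2403.04559.

\bibitem{kl} S. Kakade and J. Langford, ``Approximately optimal approximate reinforcement learning,'' in \emph{Proc. ICML}, 2002.

\bibitem{mania} H. Mania, S. Tu and B. Recht, ``Certainty equivalence is efficient for linear quadratic control,'' arXiv:1902.07826, 2019.

\end{thebibliography}
\end{document}
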